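\documentclass[twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Choice Function Guarantee\\ for Online Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running a pruned lookahead search at every step can do worse than following the policy that guides the search. Issakkimuthu, Fern and Tadepalli proved that if the pruning is consistent with the policy and monotonic, then the loss is at most $2\epsilon\gamma^h/(1-\gamma)$, where $\epsilon$ is the leaf evaluation error, $h$ is the least depth of a leaf and $\gamma$ is the discount factor. We give a short, self-contained proof of their theorem at full strength. It compares the returns of plans, that is, strategies that depart from the base policy only inside the search tree. Monotonicity makes the tail of a plan a plan, and consistency makes the search select a nearly best plan. The bound then follows from one inequality for the plan with the largest advantage over the online policy. The same argument gives their non-stationary guarantee under weaker hypotheses.
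\end{abstract}

\section{Introduction}
An agent with a cheap base policy $\pi$ and some spare computation can grow a search tree at its current state, take the best root action, and repeat. This can be harmful when the tree is pruned. An action may be chosen for the sake of a continuation that the next search no longer considers.

Issakkimuthu, Fern and Tadepalli \cite{ift} describe the pruning by a \emph{choice function}. Their main theorem gives two conditions under which the online policy is as good as $\pi$, up to a term due to leaf evaluation error. Its proof compares the values of tree nodes across different roots and different leaf evaluations. This takes five lemmas and two propositions, with three separate inductions over the tree.

Our contribution is a proof that needs neither comparison. The key idea is to regard the tree as a finite set of infinite-horizon plans, which contains $\pi$ and is closed under taking tails. Each of the two conditions then gives one short lemma, and a single inequality combines them.

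\section{Related Work}
The closest work is the original proof \cite{ift}, which adapts the analysis of multi-step lookahead \cite{ndp}. We know of no other proof of the theorem.

Improving on a whole set of policies at once is an established idea. Policy switching \cite{cgc} follows whichever policy in a set is best at the current state, and is no worse than any of them. Generalized policy improvement \cite{barreto} gives a related guarantee for approximate values, with loss $2\epsilon/(1-\gamma)$. Thakoor et al.\ \cite[Theorem 4.2]{thakoor} extend the exact version to non-Markov policies that switch at geometric times, provided that the set is \emph{suffix-closed}. Closure under tails is the same condition for plans. Using the tail of the current plan as a candidate at the next step is also standard in model predictive control \cite{mayne} and in the analysis of rollout \cite{btw}.

The last step of our proof is an argument of this known kind. What we add is the set of plans that makes it apply to choice functions. None of the cited results is assumed below.

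\section{Problem Setup}
Consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$, transition probabilities $P_{ss'}(a)$, rewards $R(s,a)$ and discount factor $0\le\gamma<1$. The value $V^\pi(s)$ of a policy $\pi:S\to A$ is its expected discounted return from $s$. Sums over $s'$ run over the successors of positive probability. The following notions are from \cite{ift}.

\medskip\noindent{\bf Choice Functions.}
A \emph{state path} is a sequence $x=s_0;a_0;\ldots;a_{n-1};s_n$, and its length is $n$. We abbreviate $\pi(s_n)$ to $\pi(x)$. A \emph{choice function} $\psi$ assigns a set $\psi(x)\subseteq A$ to each state path. A path, ending in either a state or an action, is \emph{$\psi$-satisfying} if $c\in\psi(y)$ for each of its prefixes $y;c$ that ends in an action $c$.

The \emph{nodes} of the search tree $T^\psi(s)$ are the $\psi$-satisfying state paths that start at $s$. A node $x$ is a \emph{leaf} if $\psi(x)=\emptyset$ and is \emph{internal} otherwise. As in \cite{ift}, all trees are finite. Roots are internal, so that the search has an action to return. The \emph{min-horizon} $h(\psi)$ is the least length of a leaf in any of the trees.

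\medskip\noindent{\bf Online Search.}
Given a leaf evaluation function $u:S\to\mathbb{R}$, a leaf $x$ ending in state $z$ has value $V^\psi_u(x)=u(z)$. For an internal node $x$ ending in $z$,
\begin{equation}\label{eq:backup}
\begin{aligned}
V^\psi_u(x)&=\max_{a\in\psi(x)}Q^\psi_u(x;a),\\
Q^\psi_u(x;a)&=R(z,a)+\gamma\sum_{s'}P_{zs'}(a)V^\psi_u(x;a;s').
\end{aligned}
\end{equation}
At state $s$, the online policy $\Pi^\psi_u$ takes an action $a\in\psi(s)$ that maximizes $Q^\psi_u(s;a)$. Ties may be broken in any way.

\section{Performance Guarantee}
A choice function $\psi$ is \emph{$\pi$-consistent} if $\pi(x)\in\psi(x)$ at every internal node $x$.\footnote{The definition in \cite{ift} is worded for all state paths, but leaves must be excepted because they allow no action. Asking for it only at internal nodes weakens the hypothesis.} It is \emph{monotonic} if $\psi(s;a;x)\subseteq\psi(x)$ for every state path $s;a;x$.

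\begin{theorem}[{\cite[Theorem 1]{ift}}]\label{thm:main}
Let $\psi$ be $\pi$-consistent and monotonic, let $\lVert u-V^\pi\rVert_\infty\le\epsilon$, and let $\pi'=\Pi^\psi_u$. Then at every state $s$,
\[
V^\pi(s)-V^{\pi'}(s)\le\frac{2\epsilon\gamma^{h(\psi)}}{1-\gamma}.
\]
\end{theorem}

In particular, search with $u=V^\pi$ is never worse than $\pi$. An example in the appendix attains the bound at every min-horizon.

\subsection{Proof of Theorem \ref{thm:main}}
A \emph{plan from $s$} is a rule $\sigma$ that assigns an action to each state path $x$ starting at $s$, such that
\[
\sigma(x)\ne\pi(x)\ \Longrightarrow\ x;\sigma(x)\text{ is $\psi$-satisfying}.
\]
Thus a plan may depart from $\pi$ only inside the tree. There are finitely many plans, and always following $\pi$ is a plan from every state. Let $J(\sigma)$ be the expected discounted return of following $\sigma$ forever from $s$, and write $h=h(\psi)$.

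The first lemma says that what remains of a plan after one step is again a plan.

\begin{lemma}\label{lem:tail}
Let $\psi$ be monotonic and let $\sigma$ be a plan from $s$ with first action $a$. For each successor $s'$, the tail $\sigma_{s'}(x)=\sigma(s;a;x)$ is a plan from $s'$.
\end{lemma}
\begin{proof}
If $b=\sigma(s;a;x)$ differs from $\pi(x)$, then $s;a;x;b$ is $\psi$-satisfying. So is $x;b$, since each of its prefixes $y;c$ has $c\in\psi(s;a;y)\subseteq\psi(y)$.
\end{proof}

The second lemma says that the search returns the first action of a nearly best plan.

\begin{lemma}\label{lem:best}
Let $\psi$ be $\pi$-consistent and $\lVert u-V^\pi\rVert_\infty\le\epsilon$. From each state $s$ there is a plan $\sigma^*$ with first action $\Pi^\psi_u(s)$ such that $J(\sigma)\le J(\sigma^*)+2\epsilon\gamma^h$ for every plan $\sigma$ from $s$.
\end{lemma}
\begin{proof}
By consistency, a plan $\sigma$ takes an allowed action at every internal node, whether or not it agrees with $\pi$ there. Its trajectory therefore stays in $T^\psi(s)$ until it reaches a leaf, at a time $\tau\ge h$. From then on it must follow $\pi$, so
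\[
J(\sigma)=\mathbb{E}_\sigma\Big[\sum_{t<\tau}\gamma^tR(s_t,a_t)+\gamma^\tau V^\pi(s_\tau)\Big].
\]
Let $J_u(\sigma)$ be the same expectation with $u$ in place of $V^\pi$. It differs from $J(\sigma)$ by at most $\epsilon\gamma^h$.

Recursion \eqref{eq:backup} computes $J_u(\sigma)$ if we use the action of $\sigma$ in place of each maximization. Hence $J_u(\sigma)\le V^\psi_u(s)$. Equality holds for the plan $\sigma^*$ that takes $\Pi^\psi_u(s)$ at the root, a maximizing action at the other internal nodes, and the action of $\pi$ elsewhere. Thus
\[
J(\sigma)-\epsilon\gamma^h\le J_u(\sigma)\le J_u(\sigma^*)\le J(\sigma^*)+\epsilon\gamma^h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a state $s$ and a plan $\sigma$ from $s$ that together maximize $D=J(\sigma)-V^{\pi'}(s)$. Take $\sigma^*$ from Lemma~\ref{lem:best}. Both $\sigma^*$ and $\pi'$ begin with the action $a=\pi'(s)$, so their first rewards cancel:
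\begin{equation}\label{eq:key}
\begin{aligned}
D-2\epsilon\gamma^h&\le J(\sigma^*)-V^{\pi'}(s)\\
&=\gamma\sum_{s'}P_{ss'}(a)\big[J(\sigma^*_{s'})-V^{\pi'}(s')\big]\\
&\le\gamma D.
\end{aligned}
\end{equation}
The last step holds because each $\sigma^*_{s'}$ is a plan, by Lemma~\ref{lem:tail}. Hence $D\le2\epsilon\gamma^h/(1-\gamma)$. Since following $\pi$ is a plan from every state, $V^\pi-V^{\pi'}\le D$ everywhere.
\end{proof}

\noindent{\bf Comparison with the Original Proof.}
The central step in \cite{ift} is its Lemma~2, which shows that $V^\psi_u(s;a;x)\le V^\psi_u(x)$ when $u=V^\pi$. That induction needs both conditions at once, because a leaf of one tree can become an internal node of the next. Plans continue past the leaves, so this case needs no treatment here, and the closure statement in Lemma~\ref{lem:tail} involves no values at all. The original proof then uses two more inductions to propagate leaf errors through the maximizations. For a fixed plan, only the term $\gamma^\tau V^\pi(s_\tau)$ changes. Finally, taking the largest advantage $D$ removes the need to estimate a Bellman residual and convert it into a bound on values.

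\subsection{Non-Stationary Choice Functions}
Now suppose that step $t=1,2,\ldots$ uses its own choice function $\psi_t$. The argument above requires only that the tail of a current plan be available to the next search.

\begin{theorem}\label{thm:ns}
Let $\lVert u-V^\pi\rVert_\infty\le\epsilon$. Suppose that each $\psi_t$ is $\pi$-consistent and that
\begin{equation}\label{eq:reuse}
\psi_t(s;a;x)\subseteq\psi_{t+1}(x)
\end{equation}
for all $t$ and all state paths $s;a;x$. If $\pi'$ follows $\Pi^{\psi_t}_u$ at step $t$, then at every state $s$,
\[
V^\pi(s)-V^{\pi'}(s)\le2\epsilon\sum_{t\ge1}\gamma^{\,t-1+h(\psi_t)}.
\]
\end{theorem}

The appendix gives the few changes needed in the proof. Theorem~2 of \cite{ift} assumes that the $\psi_t$ are $\pi$-consistent and monotonic, have the same leaves, and satisfy $\psi_t(x)\subseteq\psi_{t+1}(x)$ for all $x$. These assumptions imply \eqref{eq:reuse} and $h(\psi_t)=h(\psi_1)$, so its bound $2\epsilon\gamma^{h(\psi_1)}/(1-\gamma)$ is a special case. Theorem~\ref{thm:ns} also allows the leaves to change, and the individual $\psi_t$ need not be monotonic.

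\section{Summary}
Search with a consistent, monotonic choice function is approximate policy switching over a set of plans that contains the base policy and is closed under tails. The largest advantage $D$ of a plan over the online policy therefore satisfies $D\le2\epsilon\gamma^h+\gamma D$. This proves the guarantee of Issakkimuthu, Fern and Tadepalli, and adding a time index proves its non-stationary form.

\section*{Appendix}
The proof of Theorem~\ref{thm:main} uses nothing from this appendix.

\subsection*{Proof of Theorem \ref{thm:ns}}
Let $V_t(s)$ be the expected return of the online policy from state $s$ at step $t$, discounted from that step, so that $V_1=V^{\pi'}$. Let $D_t$ be the maximum of $J(\sigma)-V_t(s)$ over all states $s$ and all plans $\sigma$ from $s$ for $\psi_t$. With \eqref{eq:reuse} in place of monotonicity, the proof of Lemma~\ref{lem:tail} shows that the tails of a plan for $\psi_t$ are plans for $\psi_{t+1}$. Lemma~\ref{lem:best} applies to each $\psi_t$ unchanged. Calculation \eqref{eq:key}, with $V_t$ at $s$ and $V_{t+1}$ at $s'$, now gives
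\[
D_t\le2\epsilon\gamma^{h(\psi_t)}+\gamma D_{t+1}.
\]
Iterating this inequality, for every $n$ we have
\[
V^\pi(s)-V^{\pi'}(s)\le2\epsilon\sum_{t=1}^n\gamma^{\,t-1+h(\psi_t)}+\gamma^nD_{n+1},
\]
because the left side is at most $D_1$. The last term tends to zero, since $|D_t|\le2\max_{s,a}|R(s,a)|/(1-\gamma)$ for all $t$.\qed

\subsection*{An Example Attaining the Bound}
We lengthen the standard two-state example for greedy policies \cite[Section~6.1]{ndp} into a chain. Fix $h\ge1$ and take states $0,\ldots,h$. Action \emph{go} moves from $i$ to $\min(i+1,h)$ with reward $0$. Action \emph{wait} keeps the state and has reward $-2\epsilon\gamma^h$. Let $\pi$ always go, so that $V^\pi=0$. Put $u(h)=-\epsilon$ and $u(i)=\epsilon$ for $i<h$.

Let $\psi$ allow both actions on paths of length $0$, only \emph{go} on paths of lengths $1,\ldots,h-1$, and nothing on longer paths. It is $\pi$-consistent and monotonic, with min-horizon $h$. At root $0$, \emph{go} has value $-\epsilon\gamma^h$, and \emph{wait} has the same value $-2\epsilon\gamma^h+\epsilon\gamma^h$. An online policy that breaks the tie by waiting stays at $0$ forever and loses exactly $2\epsilon\gamma^h/(1-\gamma)$.

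\end{document}
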